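\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\begin{document}

\title{Solving two-dimensional complex systems with an indefinite matrix term at a cost sublinear in the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-dimensional complex systems with an indefinite matrix term}
\institute{}
\maketitle

\begin{abstract}
Time-harmonic wave problems lead to complex systems with an indefinite real part. General bounds for their iterative solution grow linearly with a conditioning parameter $\kappa$, typically the ratio of the indefinite term to the damping. We show that in two space dimensions a small power of $\kappa$ suffices. If matrices of order $n$ are multiplied in $O(n^\vartheta)$ operations, $2<\vartheta\le3$, put $\beta=(\vartheta-2)/(\vartheta-1)$. Classical multiplication gives $\beta=1/2$, and fast multiplication gives any $\beta>1/5$. Every system of order $N$ with a planar sparsity graph of bounded degree and condition number at most $\kappa$ is solved in $N\kappa^\beta$ operations, in exact arithmetic and up to logarithmic factors. For five-point Helmholtz problems on the unit square, with Dirichlet conditions, wavenumber $k$ and rough coefficients of bounded contrast, the cost is $N+k^2\kappa^\beta$ for every mesh size. Conversely, any dense system of order $n$ and condition number $\gamma$ reduces to a five-point Helmholtz problem with about $\pi$ points per wavelength, $N=O(n^2)$ and $\kappa=O(n\gamma)$. Hence our exponent is optimal, unless dense systems can be solved polynomially faster than by both fast elimination and conjugate gradients.
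\end{abstract}

\section{Introduction}\label{sec1}

Consider a damped wave equation
\[
\frac{\partial^2\widetilde u}{\partial t^2}+c\,\frac{\partial\widetilde u}{\partial t}+\mathcal L\widetilde u=fe^{i\omega t},
\]
where $\mathcal L$ is elliptic. The amplitude of the time-harmonic response $\widetilde u=ue^{i\omega t}$ satisfies $(\mathcal L-\omega^2+i\omega c)u=f$. Discretization gives a system of order $N$,
\begin{equation}\label{eq:main}
Ax:=(W+iT)x=b,\qquad W=W_1-W_2,
\end{equation}
whose stiffness, inertia and damping terms $W_1$, $W_2$, $T$ are real, symmetric and positive semidefinite.

When $W$ is positive definite, the PMHSS and PRESB methods \cite{BBC,AK,ANA} need a number of real definite solves that is independent of all problem parameters. Axelsson, Pourbagher and Salkuyeh \cite{APS} sought the same robustness for indefinite $W$. They alternate between two definite complex systems and prove unconditional convergence when $W_1$, $W_2$, $T$ are positive definite. With the best scaling, however, their bound on the number of iterations is proportional to $\|T^{-1/2}W_2T^{-1/2}\|$. For the Helmholtz operator $-\Delta-\sigma_1+i\sigma_2$ this is $\kappa=\sigma_1/\sigma_2$. Further preconditioners for indefinite complex symmetric systems are given in \cite{MS,ZW}, and the related shifted Laplacian method is analysed in \cite{GGS}. Linear growth with the condition number is unavoidable for general matrices that are accessed only through products with vectors \cite{DEM}.

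One may instead use the entries of $A$. Let $\vartheta\in(2,3]$ be such that complex matrices of order $n$ can be multiplied in $O(n^\vartheta)$ operations. Every $\vartheta>9/4$ is admissible \cite{OpenAI,Pass}. In two dimensions nested dissection costs $O(N^{\vartheta/2})$ operations \cite{George,LRT,AY}. Sweeping methods \cite{EY,ZD} are observed to be faster in many media, but we know of no guarantee for them in arbitrary ones. For a general two-dimensional system with condition number $\kappa$, the best bound known to us is thus $\min\{N\kappa,N^{\vartheta/2}\}$. This leaves open what the indefinite term really costs, and whether a robust method exists.

We show that the answer is governed by the exponent
\begin{equation}\label{eq:beta}
\beta=\frac{\vartheta-2}{\vartheta-1}.
\end{equation}
It equals $1/2$ for classical multiplication, and any value above $1/5$ is available. Up to logarithmic factors, the results are as follows.
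\begin{itemize}
\item Every system whose sparsity graph is planar and of bounded degree, and whose condition number is at most $\kappa$, can be solved in $N\kappa^\beta$ operations (Theorem~\ref{thm:planar}). This improves both earlier bounds by a power of $N$ whenever $\kappa=N^c$ with $0<c<(\vartheta-1)/2$.
\item For five-point Helmholtz problems with Dirichlet conditions and coefficients of bounded contrast, the mesh size can be removed from $\kappa$. On the unit square, with wavenumber $k$, the cost is $N+k^2\kappa^\beta$. Only $O(\log^2\kappa+\log(2/\varepsilon))$ definite fine-grid solves are needed for a relative residual $\varepsilon$ (Theorem~\ref{thm:mesh}). No smoothness or nontrapping condition is imposed.
\item Every dense real system of order $n$ and condition number $\gamma$ reduces to a five-point Helmholtz problem with $N=O(n^2)$ and $\kappa=O(n\gamma)$ (Theorem~\ref{thm:hard}). This problem has the standard Laplacian, constant damping, and a variable wavenumber with $kh$ close to $2$, where $h$ is the mesh size. Under a hypothesis on dense systems stated in Section~\ref{sec3}, it follows that \eqref{eq:beta}, taken at the exponent of matrix multiplication, is optimal (Corollary~\ref{cor:opt}).
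\end{itemize}
For example, if $N\asymp k^2$ and $\kappa\asymp k$, the bound with classical multiplication drops from $N^{3/2}$ to $N^{5/4}$.

The algorithms use known tools. The first combines one-level Schwarz theory \cite{TW} with breadth-first layering \cite{Baker} and nested dissection. Schwarz methods have been applied to normal equations in \cite{AJS} and to Helmholtz problems with absorption in \cite{GSZ}, and partial elimination has been combined with iteration for truss matrices in \cite{KPSZ}. The second algorithm uses an algebraic form of the localized coarse problems of \cite{Pet,CHW}, which we recover by probing \cite{CM,SO}. Those multiscale methods leave an indefinite coarse system, and our gain comes from its faster solution.

Reductions from general to structured systems are due to Kyng and Zhang \cite{KZ}. Milton and Seppecher \cite{MiS} realized prescribed response matrices by networks, and Augenstein \cite{Aug} showed that Maxwell's equations are universal for sparse linear algebra. The consequence drawn in \cite{Aug} concerns solvers whose cost depends polylogarithmically on the condition number. To identify an exponent we need a reduction that loses only the factor $n$ in the condition number. To our knowledge the bound $N\kappa^\beta$ and the matching reduction are new.

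We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. Costs are numbers of operations in exact arithmetic. Elimination orderings, which do not depend on the values of the entries, are regarded as given. A bound $\kappa$ is part of the input, and $\widetilde O$ suppresses powers of $\log(2N\kappa)$. A tolerance always refers to the relative residual and lies in $(0,1)$.

Section~\ref{sec2} presents and analyses two splitting methods, and Section~\ref{sec3} contains the reduction. Examples follow in Section~\ref{sec4} and concluding remarks in Section~\ref{sec5}.

\section{Matrix splitting methods}\label{sec2}

The first method uses only the sparsity pattern. Let $\Gamma$ be a planar graph on $n$ vertices, with graph distance $d$. Let $G\in\mathbb C^{n\times n}$ be nonsingular and of \emph{range} $\varrho\ge1$, meaning that $G_{vw}=0$ if $d(v,w)>\varrho$. Suppose that every ball of radius $2\varrho$ has at most $D$ vertices. The symbol $O^*$ suppresses fixed powers of $\varrho$, $D$ and $\log 2n$. Components can be treated separately, so we take $\Gamma$ to be connected.

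Fix a root $v_0$ and an integer $s\ge1$, and define levels and overlapping strips by
\[
\ell(v)=\lfloor d(v,v_0)/\varrho\rfloor,\qquad U_j=\{v:|\ell(v)-js|<s\},\quad j\in\mathbb Z.
\]
Let $I_j$ be extension by zero from $U_j$, and put
\begin{equation}\label{eq:M}
S=G^*G,\qquad S_j=I_j^TSI_j,\qquad M^{-1}=\sum_{U_j\ne\emptyset}I_jS_j^{-1}I_j^T .
\end{equation}
By \textbf{Method A} we mean the conjugate gradient method for $Sx=G^*b$, started from zero and preconditioned by $M$. Passing to $S$ ensures that no strip is resonant.

\begin{lemma}\label{lem:schwarz}
If $\|G\|\,\|G^{-1}\|\le\kappa$, then $\frac13S\preceq M\preceq(2+16\kappa^2/s^2)S$.
\end{lemma}
\begin{proof}
We use the standard identity for additive preconditioners \cite{TW},
\[
u^*Mu=\min\Big\{\sum_j\|Gu_j\|^2:\ \sum_ju_j=u,\ \operatorname{supp}u_j\subset U_j\Big\}.
\]
The matrix $G$ is block tridiagonal with respect to the levels. Hence $Gu_j$ is supported where $|\ell-js|\le s$. Each level lies in at most three such sets, so $\|Gu\|^2\le3\sum_j\|Gu_j\|^2$. This is the lower bound.

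Let $\chi_j(t)=\max\{0,1-|t/s-j|\}$ and $X_j=\operatorname{diag}(\chi_j(\ell(v)))$. Then $\sum_jX_j=I$ and $\sum_jX_j^2\preceq I$. Write $G=G_{-1}+G_0+G_1$, where $G_\nu$ retains the entries $(v,w)$ with $\ell(v)=\ell(w)+\nu$. Each $G_\nu$ is a direct sum of submatrices of $G$, so $\|G_\nu\|\le\|G\|$. Moreover
\[
GX_j-X_jG=\sum_{\nu=\pm1}G_\nu Y_{j\nu},\qquad
Y_{j\nu}=\operatorname{diag}\big(\chi_j(\ell(v))-\chi_j(\ell(v)+\nu)\big).
\]
Between consecutive integers exactly two of the $\chi_j$ change, each by $1/s$. Thus $\sum_jY_{j\nu}^2=2s^{-2}I$, and
\[
\sum_j\|(GX_j-X_jG)u\|^2\le 8s^{-2}\|G\|^2\|u\|^2\le8\kappa^2s^{-2}\|Gu\|^2 .
\]
The choice $u_j=X_ju$ now gives the upper bound. \qed
\end{proof}

Wider strips therefore reduce the number of iterations. The next lemma shows that they add almost nothing to the cost of one iteration. Only the factorization becomes more expensive.

\begin{lemma}\label{lem:nd}
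All the matrices $S_j$ can be factorized in $O^*(ns^{\vartheta-2})$ operations. Afterwards $M^{-1}$ can be applied in $O^*(n)$ operations.
\end{lemma}
\begin{proof}
We use two results of Lipton and Tarjan \cite{LT}. Give the vertices of a planar graph on $n'$ vertices nonnegative weights of total one. Then the graph can be split into two nonadjacent parts, each of weight at most $2/3$, by removing at most $\sqrt{8n'}$ vertices. If it has a spanning tree of radius $t$, then $2t+1$ vertices also suffice.

Call two vertices \emph{coupled} if their distance is at most $2\varrho$. Only coupled vertices give nonzero entries of $S$. Fix $j$, let $\emptyset\ne U\subset U_j$, and let $U^+$ consist of the vertices within distance $\varrho$ of $U$. Give weight $1/|U|$ to each vertex of $U$ and zero to all others. Since $|U^+|\le D|U|$, the graph induced on $U^+$ has a separator of size at most $\sqrt{8D|U|}$.

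The distances from $v_0$ to $U^+$ lie in an interval of $t=(2s+1)\varrho$ consecutive integers. Contract all vertices nearer to $v_0$ into one, and delete all that are farther away. The result is planar, contains the graph induced on $U^+$, and has a spanning tree of radius at most $t$. So there is also a separator of size at most $2t+1$.

Let $X\subset U^+$ be the smaller of these separators, and let $Z(U)$ consist of the vertices of $U$ within distance $\varrho$ of $X$. Then
\begin{equation}\label{eq:sep}
|Z(U)|=O^*\big(\min\{s,|U|^{1/2}\}\big).
\end{equation}
A shortest path between two coupled vertices of $U$ stays in $U^+$. If it meets $X$, one of its ends is in $Z(U)$. Hence $U\setminus Z(U)$ splits into two mutually uncoupled sets, each of size at most $2|U|/3$.

Starting from $U_j$ and repeating this step, we obtain a tree of regions with $L=O(\log2n)$ generations. Regions of one generation are disjoint, so \eqref{eq:sep} gives $\sum_U|Z(U)|^2=O^*(|U_j|)$. Let $\partial U$ be the set of vertices of $U_j\setminus U$ that are coupled to $U$. It is covered by the sets $Z(V)$ for the ancestors $V$ of $U$. Thus
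\[
f(U):=|Z(U)|+|\partial U|=O^*(s).
\]
A vertex belongs to at most $DL$ of the sets $\partial U$. By the Cauchy--Schwarz inequality,
\[
\sum_U|\partial U|^2\le L\sum_V|Z(V)|\sum_U|\partial U\cap Z(V)|\le DL^2\sum_V|Z(V)|^2 .
\]
Consequently $\sum_Uf(U)^2=O^*(|U_j|)$.

Now eliminate the sets $Z(U)$ in $S_j$, children before parents. The step for $U$ acts on a dense frontal matrix indexed by $Z(U)\cup\partial U$. This matrix is assembled in $O(f(U)^2)$ operations from entries of $S_j$ and the updates of the two children. The pivot block is positive definite, so the step costs $O(f(U)^\vartheta)$ \cite{BH}. In total,
\[
\sum_Uf(U)^\vartheta\le\max_Uf(U)^{\vartheta-2}\sum_Uf(U)^2=O^*(s^{\vartheta-2}|U_j|).
\]
A solve with the stored factors costs $O(\sum_Uf(U)^2)$. Finally, $\sum_j|U_j|\le2n$, and forming $S$ costs $O^*(n)$. \qed
\end{proof}

\begin{theorem}\label{thm:planar}
Let $G$ have range $\varrho$ on a planar graph as above, and let $\|G\|\,\|G^{-1}\|\le\kappa$. With $s=\lceil\kappa^{1/(\vartheta-1)}\rceil$, Method~A finds $x$ with $\|b-Gx\|\le\varepsilon\|b\|$ in
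\[
O^*\big(n\kappa^\beta\log(2/\varepsilon)\big)
\]
operations, including the factorizations.
\end{theorem}
\begin{proof}
The $S$-norm of the error equals $\|b-Gx\|$. By Lemma~\ref{lem:schwarz}, the condition number of $M^{-1}S$ is at most $6+48\kappa^2/s^2$. Hence $O((1+\kappa/s)\log(2/\varepsilon))$ iterations suffice. Apply Lemma~\ref{lem:nd}, noting that $\kappa/s\le\kappa^\beta$ and $s^{\vartheta-2}\le2\kappa^\beta$. \qed
\end{proof}

For a planar sparsity graph of bounded degree we have $\varrho=1$ and $D=O(1)$. Neither symmetry nor definiteness of $G$ is required.

On a fine mesh the condition number of $A$ contains a factor $h^{-2}$, which the methods of \cite{APS} do not feel. A second splitting removes this factor. Let $\Omega\subset\mathbb Z^2$ have $N$ points, and extend vectors by zero outside $\Omega$. For weights $a_e$ on the lattice edges, define the five-point matrix $K_a$ by
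\[
u^*K_au=\sum_{e=\{v,w\}}a_e|u_v-u_w|^2 .
\]
Write $K$ for the case $a_e=1$. For a fixed $\Lambda\ge2$ and any $\mu>0$, assume that $A$ in \eqref{eq:main} is nonsingular and that
\begin{equation}\label{eq:class}
\begin{aligned}
&W_1=K_a,\quad 1\le a_e\le\Lambda,\qquad 0\preceq W_2\preceq\mu I,\\
&T=K_c+T_0,\quad 0\le c_e\le\Lambda,\quad 0\preceq T_0\preceq\Lambda\mu I,\qquad \kappa\ge\max\{2,\mu\|A^{-1}\|\},
\end{aligned}
\end{equation}
with $W_2$ and $T_0$ diagonal. Constants may depend on $\Lambda$. For the Helmholtz equation, $\mu=k^2h^2$. If $T$ is positive definite, then $\|A^{-1}\|\le\|T^{-1}\|$. If also $W_2=\mu I$, then $\mu\|T^{-1}\|=\|T^{-1/2}W_2T^{-1/2}\|$ is the parameter of \cite{APS}.

Put $H=\max\{1,\lfloor\mu^{-1/2}\rfloor\}$, so that $1/H\le2\sqrt\mu$. Divide the lattice into the blocks $Q_p=Hp+\{0,\dots,H-1\}^2$, $p\in\mathbb Z^2$. Let $\Omega_c$ index the blocks that meet $\Omega$, and let $N_c=|\Omega_c|\le N$. Let $R$ be the $N\times N_c$ matrix whose column $R_p$ equals $1/H$ on $Q_p\cap\Omega$ and zero elsewhere. Then $\|R\|\le1$. We use the splitting
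\begin{equation}\label{eq:split}
A=A_+-2\mu RR^T,\qquad A_+=W_++iT,\qquad W_+=W+2\mu RR^T .
\end{equation}

For $H\ge2$, the first nonzero eigenvalue of the graph Laplacian of a block is $4\sin^2(\pi/(2H))\ge4/H^2\ge4\mu$. For $H=1$ we have $RR^T=I$. In both cases $\mu I\preceq\frac14K+\mu RR^T$. With $P=K+\mu I$, this gives
\begin{equation}\label{eq:coer}
\tfrac12P\preceq\tfrac12K+\mu I\preceq W_+\preceq\Lambda P,\qquad 0\preceq T\preceq\Lambda P,\qquad\|A_+^{-1}\|\le1/\mu .
\end{equation}
Thus $A_+$ is a definite complex matrix of the kind for which PRESB is robust. The indefiniteness has been moved to the coarse matrix
\[
C=I-2\mu R^TA_+^{-1}R .
\]
Multiplying out shows that $C^{-1}=I+2\mu R^TA^{-1}R$. Hence
\begin{equation}\label{eq:C}
\|C\|\le3,\qquad\|C^{-1}\|\le3\kappa .
\end{equation}
Below, $|p|$ is the maximum norm on $\mathbb Z^2$. The next proof is the weight argument of Combes and Thomas \cite{CT}.

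\begin{lemma}\label{lem:decay}
With $\delta=1/(200\Lambda)$ we have $|C_{pq}|\le9e^{-\delta|p-q|}$ for all $p,q\in\Omega_c$.
\end{lemma}
\begin{proof}
By \eqref{eq:C} we may assume $p\ne q$. Let $\phi(v)$ be the maximum-norm distance from $v$ to $Q_q$, divided by $H$, and let $\Phi=\operatorname{diag}(e^{\delta\phi})$. For an edge $\{v,w\}$ put $t=\delta(\phi(v)-\phi(w))$, so that $|t|\le\min\{1,2\delta\sqrt\mu\}$. Its contribution to $u^*(\Phi A\Phi^{-1}-A)u$ is
\[
2A_{vw}\big[(\cosh t-1)\operatorname{Re}(\bar u_vu_w)+i\sinh t\,\operatorname{Im}(\bar u_vu_w)\big].
\]
Here $|A_{vw}|\le2\Lambda$, $\cosh t-1\le t^2$, $|\sinh t|\le2|t|$ and $|\operatorname{Im}(\bar u_vu_w)|\le|u_v|\,|u_v-u_w|$. Summing over the edges gives
\[
|u^*(\Phi A\Phi^{-1}-A)u|\le32\Lambda\delta\big(\mu\|u\|^2+\sqrt\mu\,\|u\|(u^*Ku)^{1/2}\big)\le48\Lambda\delta\,u^*Pu .
\]
On each block $\phi$ varies by at most one, and $RR^T$ is block diagonal with nonnegative entries. So $\|\Phi RR^T\Phi^{-1}-RR^T\|\le e^\delta-1\le2\delta$. Together with \eqref{eq:coer} this yields
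\[
\operatorname{Re}\,u^*\Phi A_+\Phi^{-1}u\ge(\tfrac12-50\Lambda\delta)\,u^*Pu\ge\tfrac14\mu\|u\|^2 .
\]
Hence $\|\Phi A_+^{-1}\Phi^{-1}\|\le4/\mu$. Since $\Phi R_q=R_q$ and $\|\Phi^{-1}R_p\|\le e^{-\delta(|p-q|-1)}$, we obtain $|C_{pq}|\le8e^{\delta}e^{-\delta|p-q|}$. \qed
\end{proof}

All solves with $A_+$ will use the tolerance $\varepsilon_1=1/(400\kappa\sqrt N)$. For an integer $r\ge1$, divide $\Omega_c$ into residue classes modulo $2r+1$ in each coordinate. Let $e^{(q)}$ be the indicator vector of the class of $q$. Compute each of the at most $(2r+1)^2$ vectors $Ce^{(q)}$ by one solve with $A_+$. Define $\widetilde C_{pq}$ to be the computed value of $(Ce^{(q)})_p$ if $|p-q|\le r$, and zero otherwise.

Suppose first that the solves are exact. If $|p-q|>r$, the entry $(p,q)$ of $C-\widetilde C$ is $C_{pq}$. Otherwise it is minus the sum of $C_{pq'}$ over the other members $q'$ of the class of $q$, all of which satisfy $|p-q'|>r$. By Lemma~\ref{lem:decay}, every absolute row and column sum of $C-\widetilde C$ is at most
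\[
18\sum_{z\in\mathbb Z^2,\ |z|>r}e^{-\delta|z|}.
\]
We choose $r=O(\log\kappa)$ so that this is at most $1/(200\kappa)$.

An inexact solve changes $Ce^{(q)}$ by at most $2\varepsilon_1\|e^{(q)}\|$, and each computed component is used at most once. This changes $\widetilde C$ by at most $2\varepsilon_1\sqrt{N_c}\le1/(200\kappa)$ in the Frobenius norm. With \eqref{eq:C} we conclude that
\begin{equation}\label{eq:Ct}
\|C-\widetilde C\|\le\frac1{100\kappa},\qquad\|\widetilde C\|\le4,\qquad\|\widetilde C^{-1}\|\le4\kappa .
\end{equation}

Starting from $x^{(0)}=0$, put $f=b-Ax^{(j)}$, solve in turn
\begin{equation}\label{eq:B}
\left\{\begin{array}{rcl}
A_+u&=&f,\\
\widetilde Cy&=&R^Tu,\\
A_+z&=&f+2\mu Ry,
\end{array}\right.
\end{equation}
and set $x^{(j+1)}=x^{(j)}+z$. The middle system is solved by Method~A with tolerance $1/20$. We call this iteration \textbf{Method B}.

\begin{theorem}\label{thm:mesh}
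Under \eqref{eq:class}, each step of Method~B at least halves the residual. Reaching tolerance $\varepsilon$ takes $O(\log^2\kappa+\log(2/\varepsilon))$ solves with $A_+$, and in total
\[
\widetilde O\big((N+N_c\kappa^\beta)\log(2/\varepsilon)\big)
\]
operations. The bound is deterministic if $\Omega$ is a rectangle. For general $\Omega$ it holds in expectation, with a randomized inner solver.
\end{theorem}
\begin{proof}
Let $g=R^Tu$, and let $\xi_1$ and $\xi_2$ be the residuals of the first and third systems in \eqref{eq:B}. Substitution in \eqref{eq:split} gives
\[
f-Az=2\mu R(g-Cy)+\xi_2+2\mu RR^TA_+^{-1}(\xi_1-\xi_2).
\]
By \eqref{eq:coer}, $\mu\|g\|\le1.01\|f\|$. By \eqref{eq:Ct}, $\|y\|\le5\kappa\|g\|$, and therefore
\[
\|g-Cy\|\le\|g-\widetilde Cy\|+\|C-\widetilde C\|\,\|y\|\le\|g\|/10 .
\]
Also $\|\xi_1\|\le\varepsilon_1\|f\|$ and $\|\xi_2\|\le12\kappa\varepsilon_1\|f\|\le0.03\|f\|$. Thus
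\[
\|f-Az\|\le0.202\|f\|+3\|\xi_2\|+2\|\xi_1\|\le\tfrac12\|f\| .
\]
So at most $(2r+1)^2+2\lceil\log_2(1/\varepsilon)\rceil$ solves with $A_+$ are used.

For the coarse solves, let $\Gamma$ be the lattice graph induced on the points within maximum-norm distance $r$ of $\Omega_c$. Extend $\widetilde C$ by the identity on the new points. The extended matrix has order at most $(2r+1)^2N_c$, range $2r$ and condition number at most $16\kappa$, and we may take $D=(8r+1)^2$. By Theorem~\ref{thm:planar}, each coarse solve costs $\widetilde O(N_c\kappa^\beta)$.

It remains to bound the cost of a solve with $A_+$. By \eqref{eq:coer}, the matrix $P^{-1/2}A_+P^{-1/2}$ has Hermitian part at least $\frac12I$ and norm at most $2\Lambda$. Richardson's iteration with preconditioner $P$ and step $1/(8\Lambda^2)$ therefore contracts the error in the $P$-norm by the factor $(1-1/(16\Lambda^2))^{1/2}$. Each horizontal segment of $\Omega$ has at most $N$ points, so $\lambda_{\min}(K)\ge4/(N+1)^2$ and $P$ has condition number $O(N^2)$. Hence $O(\log(N\kappa))$ steps achieve the tolerance $\varepsilon_1$.

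On a rectangle, $P^{-1}$ is applied by sine transforms in $O(N\log2N)$ operations. In general $P$ is symmetric and diagonally dominant. The solver of \cite{ST} then attains any fixed relative error in the $P$-norm in $\widetilde O(N)$ expected operations. A sufficiently small fixed error, depending on $\Lambda$, preserves the contraction. \qed
\end{proof}

The fine-grid work thus depends only logarithmically on $\kappa$. The factor $\kappa^\beta$ multiplies $N_c$, which on a square is of the order of the number of cells of wavelength size.

\section{Optimality of the exponent}\label{sec3}

We now show that a very small class of matrices \eqref{eq:class} already encodes all dense systems. At $kh=2$ the five-point Helmholtz matrix has null vectors concentrated on diagonal rays. We let two families of rays carry the unknowns and place the entries of a dense matrix at their crossings. Rays on the other colour of the chessboard then collect the row and column sums.

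For a real matrix $B$ of order $n$, write
\[
\mathcal B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.
\]

\begin{lemma}\label{lem:embed}
Let $\|B\|\le1$, $0<\tau\le1$, $m=8n+4$ and $\Omega=\{1,\dots,m\}^2$. There are a real diagonal matrix $V$ with $\|V\|\le\tau$, and real $m^2\times2n$ matrices $E$ and $J$, such that $W=K-4I+V$ satisfies
\begin{equation}\label{eq:embed}
WE=\tau J\mathcal B,\qquad J^TE=I,\qquad J^TJ=2I,\qquad\|E\|^2\le56n .
\end{equation}
The matrices $V$ and $J$ have $O(n^2)$ nonzero entries and can be formed in $O(n^2)$ operations.
\end{lemma}
\begin{proof}
For a lattice point $(t_1,t_2)$ put $p=t_1+t_2$ and $q=t_1-t_2$. These have the same parity, and we call the point even or odd accordingly. Let $\Sigma=\operatorname{diag}((-1)^{t_2})$ and $\partial\psi(t)=\psi(t+1)-\psi(t-1)$. Inspection of the stencil shows that
\[
\Sigma W\Sigma=V-\partial_p\partial_q
\]
on $\Omega$, with zero boundary values. It suffices to prove \eqref{eq:embed} for this matrix and then multiply $E$ and $J$ by $\Sigma$.

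Let $\mathbf 1_t$ be the indicator of the integer $t$, and let $d_t=\partial\mathbf 1_t=\mathbf 1_{t-1}-\mathbf 1_{t+1}$. For $1\le j,l\le n$ put
\[
p_j=4(n+j)+1,\qquad q_l=4l+1,\qquad p_*=8n+4,\qquad q_*=2 .
\]
The set $\mathcal R=\{4n+4\le p\le p_*,\ q_*\le q\le4n+2\}$ lies in $\Omega$. For $\xi,\zeta\in\mathbb R^n$ define
\begin{align*}
V(p,q)&=\tau\sum_{j,l}B_{jl}\,d_{p_j}(p)\,d_{q_l}(q),\\
J\binom\xi\zeta&=\sum_j\xi_j\,d_{p_j}(p)\mathbf 1_{q_*}(q)+\sum_l\zeta_l\,\mathbf 1_{p_*}(p)\,d_{q_l}(q).
\end{align*}
All these terms have disjoint supports, consisting of even points of $\mathcal R$. Hence $\|V\|\le\tau$ and $J^TJ=2I$.

We define $E\binom\xi\zeta=v_0+v_1$ as follows. Let $\varphi$ be the even function on $\mathbb Z$ with period $2(m+1)$ such that
\[
\varphi(p_j-1)=\xi_j,\qquad\varphi(q_l-1)=-\zeta_l,
\]
and $\varphi=0$ elsewhere on $\{0,\dots,m+1\}$. Put $v_0=\varphi(p)-\varphi(q)$. This function vanishes at odd points and on the four lines where $t_1$ or $t_2$ equals $0$ or $m+1$. It also satisfies $\partial_p\partial_qv_0=0$. On $\mathcal R$ it equals
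\[
\sum_j\xi_j\mathbf 1_{p_j-1}(p)+\sum_l\zeta_l\mathbf 1_{q_l-1}(q).
\]
Therefore $J^Tv_0=\binom\xi\zeta$ and
\begin{equation}\label{eq:Vv}
Vv_0=\tau\sum_{j,l}B_{jl}\big[\xi_j\mathbf 1_{p_j-1}(p)\,d_{q_l}(q)+\zeta_l\,d_{p_j}(p)\mathbf 1_{q_l-1}(q)\big].
\end{equation}

Next define the partial sums
\begin{align*}
\psi_l(p)&=\tau\sum_{j:\,p_j\le p}B_{jl}\xi_j&&\text{for odd }p<p_*,\\
\psi'_j(q)&=-\tau\sum_{l:\,q_l>q}B_{jl}\zeta_l&&\text{for odd }q>q_*,
\end{align*}
with value zero at all other integers. Their differences are
\begin{align*}
\partial\psi_l&=\tau\sum_jB_{jl}\xi_j\mathbf 1_{p_j-1}-\tau(B^T\xi)_l\mathbf 1_{p_*},\\
\partial\psi'_j&=\tau\sum_lB_{jl}\zeta_l\mathbf 1_{q_l-1}-\tau(B\zeta)_j\mathbf 1_{q_*}.
\end{align*}
Put
\[
v_1=\sum_l\psi_l(p)\mathbf 1_{q_l}(q)+\sum_j\mathbf 1_{p_j}(p)\psi'_j(q).
\]
This function is supported on odd points of $\mathcal R$, so $Vv_1=0$ and $J^Tv_1=0$. Comparison with \eqref{eq:Vv} gives
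\[
\partial_p\partial_qv_1=Vv_0-\tau J\binom{B\zeta}{B^T\xi}.
\]
This proves the first two identities in \eqref{eq:embed}.

For $0<t\le m$, there are $2(t-1)$ points of $\Omega$ with $p\in\{t,2m+2-t\}$ and $2(m-t)$ points with $q=\pm t$. Hence $\|v_0\|^2\le4m(\|\xi\|^2+\|\zeta\|^2)$. The vector $(\psi_l(p))_l$ is $\tau B^T$ applied to a truncation of $\xi$. It has norm at most $\|\xi\|$ and is nonzero for at most $2n$ values of $p$. The same holds for $(\psi'_j(q))_j$ and $\zeta$. Thus $\|v_1\|^2\le4n(\|\xi\|^2+\|\zeta\|^2)$. Since $v_0$ and $v_1$ are orthogonal, $\|E\|^2\le4m+4n\le56n$. \qed
\end{proof}

The identities are exact, so no weak-scattering approximation is involved. The only loss is $\|E\|^2=O(n)$, the length of a ray. It determines how much damping can be added.

\begin{theorem}\label{thm:hard}
Let $B$ be real of order $n$, with $\|B\|\le1$ and $\|B^{-1}\|\le\gamma$, and let $0<\tau\le1$. In $O(n^2)$ operations one can construct a matrix
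\begin{equation}\label{eq:hard}
A=K-W_2+i\eta I,\qquad\eta=\frac{\tau}{224\,n\gamma},
\end{equation}
on a square grid of $N=(8n+4)^2$ points, where $W_2$ is diagonal with entries in $[4-\tau,4+\tau]$, such that the following holds. Any real system $Bx=b$ can be solved to tolerance $\varepsilon$ by $\lceil\log_2(1/\varepsilon)\rceil$ solves with $A$, each to tolerance $1/(100\sqrt n)$, and $O(n^2)$ further operations per solve.
\end{theorem}
\begin{proof}
Take $W_2=4I-V$ from Lemma~\ref{lem:embed}, so that $A=W+i\eta I$. Since $W$ is real symmetric, $\|A^{-1}\|\le1/\eta$ and $\|A^{-1}W\|\le1$. Given $f\in\mathbb R^{2n}$, compute $z$ such that $e=Jf-Az$ satisfies
\[
\|e\|\le\frac{\|Jf\|}{100\sqrt n}=\frac{\sqrt2\,\|f\|}{100\sqrt n}.
\]
By \eqref{eq:embed}, $Jf=\tau^{-1}WE\mathcal B^{-1}f$. Therefore
\[
\eta\|z\|\le\eta\gamma\tau^{-1}\|E\|\,\|f\|+\|e\| .
\]
Transposing the first two identities in \eqref{eq:embed} gives
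\[
f=E^T(Az+e)=\tau\mathcal BJ^Tz+i\eta E^Tz+E^Te .
\]
Put $w=\tau J^T\operatorname{Re}z$ and take real parts. Then
\[
\|f-\mathcal Bw\|\le\eta\gamma\tau^{-1}\|E\|^2\|f\|+2\|E\|\,\|e\|
\le\Big(\frac14+\frac{2\sqrt{112}}{100}\Big)\|f\|\le\frac12\|f\| .
\]
For $f=\binom b0$, the lower half $x$ of $w$ satisfies $\|b-Bx\|\le\frac12\|b\|$. Repeat with the residual in place of $b$. \qed
\end{proof}

The matrix \eqref{eq:hard} has norm at most $6$. It satisfies \eqref{eq:class} with $\mu=5$, $\Lambda=2$ and
\begin{equation}\label{eq:kap}
\kappa=6/\eta=1344\,n\gamma/\tau .
\end{equation}
This number also bounds its condition number and $\|T^{-1/2}W_2T^{-1/2}\|$. From now on $\tau$ is fixed. It may be arbitrarily small.

Call $\beta'\ge0$ \emph{attainable} for a class of systems if some algorithm, possibly randomized, solves all of them in $\widetilde O(N\kappa^{\beta'}\log(2/\varepsilon))$ operations. Let $\vartheta_0\le9/4$ be the exponent of matrix multiplication, that is, the infimum of the admissible $\vartheta$. Fast elimination solves a dense system in $n^{\vartheta_0+o(1)}$ operations. Conjugate gradients on the normal equations take $O(n^2\gamma)$ operations to halve the residual. The two bounds meet at $\gamma=n^{\vartheta_0-2}$, and the following hypothesis says that they cannot both be beaten there.

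\medskip\noindent
\textbf{Hypothesis D.} There is no $c>0$ such that all real systems of order $n$ with $\|B\|\le1$ and $\|B^{-1}\|\le n^{\vartheta_0-2}$ can be solved to tolerance $1/2$ in $O(n^{\vartheta_0-c})$ operations.
\medskip

The hypothesis is unproved, and we know of no algorithm that contradicts it. The faster dense solvers of \cite{DS} require additional structure of the singular values. It is stronger than the conjectured hardness of systems with arbitrary polynomial condition number, which is studied in \cite{BV}.

\begin{corollary}\label{cor:opt}
{\rm(a)} If $\beta'$ is attainable for the matrices \eqref{eq:hard}, then all real systems with $\|B\|\le1$ and $\|B^{-1}\|\le\gamma$ can be solved in $\widetilde O(n^2(n\gamma)^{\beta'}\log(2/\varepsilon))$ operations.

{\rm(b)} Under Hypothesis~D, the infimum of the attainable exponents equals
\[
\beta_0=\frac{\vartheta_0-2}{\vartheta_0-1}
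\]
for each of three classes: the matrices \eqref{eq:hard}, the matrices \eqref{eq:class}, and the matrices with condition number at most $\kappa$ whose sparsity graph is planar with degree at most a fixed number $\ge4$.
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:hard} and \eqref{eq:kap}. Every exponent above $\beta_0$ is attainable by Theorems~\ref{thm:planar} and~\ref{thm:mesh}. All three classes contain \eqref{eq:hard}. If some $\beta'<\beta_0$ were attainable, then (a) with $\gamma=n^{\vartheta_0-2}$ would give the cost $\widetilde O(n^{2+(\vartheta_0-1)\beta'})$. Since $2+(\vartheta_0-1)\beta'<\vartheta_0$, this contradicts Hypothesis~D. \qed
\end{proof}

Part (a) is unconditional. It shows that a robust method for \eqref{eq:main}, with $\beta'=0$, would solve every polynomially conditioned dense system in nearly the time needed to read it. Likewise, any exponent below $1/2$ would give a subcubic solver for dense systems with condition number $n$.

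\begin{remark}
The construction is not tied to one relation between $N$ and $\kappa$. Place $\nu$ such grids side by side, separated by Dirichlet points. Then \eqref{eq:embed} holds for the direct sum of $\nu$ dense matrices, with the same bound on $\|E\|$. Thus $N$ is multiplied by $\nu$ while $\kappa$ is unchanged.
\end{remark}

\begin{remark}\label{rem:net}
The matrices \eqref{eq:hard} have about $\pi$ points per wavelength. For waveguide networks the same conclusion holds at any fixed higher resolution. Fix an integer $\ell\ge2$ and put $\theta=\tau=\pi/(2\ell)$. Subdivide into $\ell$ edges each lattice edge that has an end in $\Omega$, and let $W_1$ be the Dirichlet Laplacian of the new graph. Let $W_2$ equal $2-2\cos\theta$ at the new vertices and $4(1-\cos\theta)-V\sin\theta$ at the old ones. These entries lie in $(0,3\theta^2]$, and there are $4\ell$ points per wavelength along the edges.

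Extend a vector $u$ on $\Omega$ by the value $u_v\cos j\theta+u_w\sin j\theta$ at the $j$th point from $v$ to $w$. Then $W_1-W_2$ maps the extension to zero at the new vertices and to $\sin\theta\,(K-4I+V)u$ at the old ones. So \eqref{eq:embed} holds with $\tau\sin\theta$ in place of $\tau$ and $\|E\|^2=O(\ell n)$. The proof of Theorem~\ref{thm:hard} applies with constants depending on $\ell$, and Theorem~\ref{thm:planar} gives the matching upper bound.
\end{remark}

\section{Examples}\label{sec4}

We apply the bounds to three model problems. The figures are proved operation counts, and no numerical experiments are reported.

\begin{example}\label{ex1}\rm
Consider
\[
-\nabla\cdot(a\nabla u)-\sigma_1u+i\sigma_2u=f
\]
on the unit square with Dirichlet conditions. For constant coefficients this is the Helmholtz test problem of \cite{APS}. Here the coefficients may vary arbitrarily subject to
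\[
1\le a\le\Lambda,\qquad0\le\sigma_1\le k^2,\qquad k^2/\kappa\le\sigma_2\le k^2,
\]
where $k\ge1$ and $\kappa\ge2$. The five-point scheme, multiplied by $h^2$, satisfies \eqref{eq:class} with $\mu=k^2h^2$ and $N_c\le(2k+1)^2$. Method~B therefore takes
\[
\widetilde O\big((N+k^2\kappa^\beta)\log(2/\varepsilon)\big)
\]
operations for every $h$. In particular, the cost is nearly linear in $N$ whenever $\kappa^\beta\le(kh)^{-2}$. Table~\ref{tab} gives the comparison for weak damping, $\kappa=k$, at a fixed number of points per wavelength.
\end{example}

\begin{table}[ht]
\caption{Operation counts for Example~\ref{ex1} with $\kappa=k$ and $N\asymp k^2$, without logarithmic factors.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Method & classical multiplication & fast multiplication\\ \hline
Conjugate gradients on the normal equations & $N^{3/2}$ & $N^{3/2}$\\
Nested dissection & $N^{3/2}$ & $N^{9/8+o(1)}$\\
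Method A or B & $N^{5/4}$ & $N^{11/10+o(1)}$\\ \hline
\end{tabular}
\end{table}

\begin{example}\rm
In Example~\ref{ex1}, let $\sigma_2$ vanish outside an absorbing layer. Then $T$ is singular, and the convergence theory of \cite{APS} does not apply. Theorem~\ref{thm:mesh} gives the same cost as before for any valid bound $\kappa\ge\max\{2,k^2h^2\|A^{-1}\|\}$. Trapping enters only through this number.
\end{example}

\begin{example}\rm
The nodal equations of a circuit of inductors, capacitors and resistors, multiplied by $i\omega$, have the form \eqref{eq:main}. The three kinds of element give $W_1$, $W_2$ and $T$, respectively. If the circuit is planar and of bounded degree, Theorem~\ref{thm:planar} applies with $\kappa$ a bound on the condition number of $A$. The same is true for piecewise linear finite elements on any planar triangulation of bounded degree.
\end{example}

\section{Conclusion}\label{sec5}

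For planar systems of bounded degree, and for five-point Helmholtz problems satisfying \eqref{eq:class}, the dependence of the cost on $\kappa$ can be reduced from linear to $\kappa^{(\vartheta-2)/(\vartheta-1)}$. For the latter problems the fine-grid work grows only logarithmically with $\kappa$. Under Hypothesis~D the exponent is optimal, even for the standard Laplacian with constant damping and an arbitrarily small variation of the wavenumber near $kh=2$.

Three questions remain open here. The analysis is in exact arithmetic, and the effect of rounding errors has not been studied. The sharp lower bound covers five-point grids at $kh\approx2$ and the networks of Remark~\ref{rem:net}, but not well-resolved media of bounded contrast. Finally, in three dimensions the cost of applying a subdomain factorization grows with the subdomain width, and Method~A gives no gain over the linear dependence on $\kappa$.

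\end{document}
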